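# Quantum State Certification at the Exact Radius: A Convex Characterization for Every State

Claude

*Autonomous unpublished manuscript*

**Abstract**

State certification is the task of deciding, from copies of an unknown quantum state, whether it equals a known state σ or is farther than ε from σ in trace distance. The published instance-dependent bounds lose polylogarithmic factors and truncate the spectrum differently on their two sides. Such truncations matter, because a constant-factor change of ε can change the number of copies polynomially.

For collective measurements and error probability 1/3, we determine the copy complexity within universal constant factors, with no change of radius. The result holds for every finite-dimensional σ and every ε for which a far state exists. The answer is the threshold of a convex program with one joint constraint and at most two variables per dyadic scale of the spectrum. For rational eigenvalues and radius, it can be approximated within constant factors in polynomial time. For example, eigenvalues proportional to $1/i$ in dimension $d$ give copy complexity $\Theta_\varepsilon(d^{1-\varepsilon}\log^{3/2}d)$ at each fixed $\varepsilon\in(0,1)$.

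One optimizer supplies both the test and the hard alternative. The alternative uses coherence between different scales of the spectrum. This is unavoidable: at the exact radius, alternatives that commute with σ can be polynomially easier to detect.

## 1 Introduction

Certifying a known $d$-dimensional state σ to trace distance $\varepsilon<1/2$ takes $\Theta(d/\varepsilon^2)$ copies in the worst case [OWr15, BOW19]. A pure state takes only $\Theta(1/\varepsilon^2)$. The instance-optimal problem asks for the number of copies required by each individual σ.

Chen, Li, and O'Donnell [CLO22] and Chen, Huang, Li, and Liu [CHLL22] studied this problem for single-copy measurements. For unrestricted measurements and small ε, O'Donnell and Wadhwa [OWa25] proved bounds of the form $\|\sigma'\|_{1/2}/\varepsilon^2$, up to factors polylogarithmic in $d/\varepsilon$. Here $\sigma'$ is obtained from σ by removing eigenvalues of total mass $O(\varepsilon)$ in the lower bound and $O(\varepsilon^2)$ in the upper bound.

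Removing the logarithms, and making the two truncations agree within a constant factor, would still leave the copy complexity undetermined. Canonne [Can24] raised this issue for the classical bounds of Valiant and Valiant [VV17]. Zheng [Zhe] resolved the classical question with a convex program that keeps the radius fixed. We resolve its quantum counterpart at constant error, for all finite-dimensional states and all nontrivial radii.

**Three instances.** Appendix A derives the following rates from the program.

1. Let σ be a depolarized pure state, with one eigenvalue $1-\alpha$ and $m$ eigenvalues $\alpha/m$, where $0<\alpha\le1/4$. At the radii $\alpha/2$, $\alpha$ and $2\alpha$, the copy complexities have the respective orders
$$\alpha^{-2}+m/\alpha,\qquad \alpha^{-2}+m^{2/3}\alpha^{-4/3},\qquad \alpha^{-2}.$$
2. For eigenvalues proportional to $1/i$, fixed $\varepsilon\in(0,1)$ and large $d$, the order is $d^{1-\varepsilon}\log^{3/2}d$. Bounds that locate the radius only within a constant factor do not determine the exponent. The classical order is $d^{(1-\varepsilon)/2}\log d$; see [Dew26, Zha26].
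3. For small β and $m\ge1/\beta$, there are a three-level spectrum and a radius with copy complexity $\Theta(m\beta^{-3/2})$. Yet $O(m/\beta)$ copies detect every far state that commutes with σ.

**The convex description.** We group the eigenvalues by scale and ask what fraction of each group's mass can be turned into trace distance without detection. A group can become coherent with itself, or with the part of the spectrum below $1/n$, where $n$ is the number of copies. Positivity then forces the second kind of coherence to raise the purity of that light part. The program charges for the coherence, for this added purity, and for any loss of rank inside the group.

**From the optimizer to tests and lower bounds.** The optimality conditions give the weights of at most three quadratic observables and one linear observable. A matrix inequality shows that every state beyond the program's value moves one of them detectably.

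In the other direction, the optimizer prescribes the entry moduli of a random matrix. Its Gram matrix yields a far state with exactly the diagonal of σ. Conjugation by random diagonal phases hides this state without changing its distance. Two local corrections account for the low-dimensional parts of the spectrum.

**Relation to earlier work.** We take from [Zhe] the plan of reading both bounds from one convex program at a fixed radius, and the device of a statistic that monitors the variance of another. The form of our program is closest to the classical hiding capacity of Zhang [Zha26], who credits an earlier version to Qin and surveys other classical solutions. These classical arguments use the fact that total variation is a sum over coordinates. Trace distance has no such decomposition, and positivity couples the matrix entries.

Our quadratic observables are weighted swaps of the kind introduced in [BOW19]. We also use an inequality of Nussbaum and Szkoła [NS09]. The mixture bound is a version of the quantum Ingster–Suslina method of [OWa25], with one of the $\chi^2$ divergences of [TKR+10]. Low-rank alternatives go back to [CHW07], and off-diagonal and two-level perturbations appear in [CLO22, OWa25]. At the precision of [OWa25], block-diagonal alternatives suffice apart from a corner case. The third instance shows that they do not suffice at the exact radius.

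**Organization.** Section 2 states the theorem, and Section 3 records the optimality conditions. Sections 4 and 5 prove the upper bound. Sections 6–8 prove the lower bound. Section 9 treats computation, and the appendix works out the instances.

## 2 Statistical conventions and the characterization

Write $\sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$. The *mass* of an index set $X$ is $\sigma(X)=\sum_{i\in X}\lambda_i$. Matrix norms are Schatten norms, and
$$D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1=\operatorname{tr}(\sigma-\rho)_+ .$$
Let $N^*(\sigma,\varepsilon)$ be the least $N$ for which some measurement on $N$ copies accepts σ, and rejects each ρ with $D(\rho,\sigma)>\varepsilon$, with probability at least $2/3$. Such a ρ exists exactly when $\varepsilon<1-\lambda_d$. We assume $0<\varepsilon<1-\lambda_d$, so that $d\ge2$ and $N^*\ge1$.

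The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. A subscript indicates dependence on a further parameter.

### 2.1 Spectral blocks

Let $n\in\{1,2,4,\dots\}$. An index is *light* if $\lambda_i\le1/n$. Let Λ be the total light mass, and put
$$I_k=\{i:2^{-k-1}<\lambda_i\le2^{-k}\},\qquad \ell_k=n2^{-k}\qquad(k\ge0).$$
Scan $I_0,I_1,\dots$ and collect their indices. As soon as the collected mass reaches $1/n$, close a *block* $B_k$, labelled by the last set $I_k$ included, and start again. The indices that are never placed in a block, including the kernel of σ, form the *remainder* $B_\infty$.

Write $\alpha_k=\sigma(B_k)$ and $d_k=|B_k|$. Sums over $k$ run over blocks unless stated otherwise. A block is *heavy* if $\ell_k\ge2$ and *light* if $\ell_k\le1$. The construction has three immediate properties.

- **(B1)** Every block has $\alpha_k\ge1/n$, and its eigenvalues exceed $\ell_k/(2n)$. Hence $d_k\le2n\alpha_k/\ell_k$.
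- **(B2)** A heavy block equals $I_k$. The light blocks and the remainder partition the light indices.
- **(B3)** Each set $B_k\setminus I_k$ has mass below $1/n$, and so does $B_\infty$. If we list the light blocks in order, followed by the remainder, then the $j$th set has eigenvalues at most $2^{1-j}/n$.

The $\ell_k$ are distinct powers of two. For fixed $a>0$, the sums $\sum_{\rm light}\ell_k^{a}$ and $\sum_{\rm heavy}\ell_k^{-a}$ are therefore bounded.

### 2.2 The program

For variables $0\le x_k<1$ and $y_k\ge\ell_k$, set
$$t_k=\ell_k\frac{x_k^2}{1-x_k},\qquad w_k=\frac{\alpha_k}{\alpha_k+\Lambda}\,t_k^2 .$$
Define
$$E_n(\sigma)=\sigma(B_\infty)+\max\Big\{\sum_k\alpha_kx_k\ :\ \sum_k\Big[w_k+\frac{w_k}{y_k}+(y_k-\ell_k)^2\Big]\le1\Big\}.\tag{1}$$
The constraint is convex, since $t_k$ is a nonnegative convex function of $x_k$. The variable $x_k$ is the fraction of block $k$ turned into distance. The three summands are the three charges described in the introduction. Let
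$$R(\sigma,\varepsilon)=\min\{n\in\{1,2,4,\dots\}:E_n(\sigma)\le\varepsilon\}.$$
Section 9 shows directly that this minimum exists.

**Theorem 2.1 (Exact-radius copy complexity).** *There are universal constants $c,C>0$ such that the following holds for every finite-dimensional state σ, every $0<\varepsilon<1-\lambda_d$, and every power of two $n$.*

*(a) If $E_n(\sigma)\le\varepsilon$, then $N^*(\sigma,\varepsilon)\le Cn$.*

*(b) If $E_n(\sigma)>\varepsilon$, then $N^*(\sigma,\varepsilon)\ge cn$.*

*Consequently $N^*(\sigma,\varepsilon)\asymp R(\sigma,\varepsilon)$.*

The last assertion follows from (a) at $n=R$ and (b) at $n=R/2$. If $R=1$, use $N^*\ge1$ instead of (b).

## 3 Optimality relations

Fix σ and $n$. The feasible set of (1) is compact, and from now on $(x,y)$ denotes an optimizer. Put $p_k=1-x_k$ and $u_k=x_k^2/p_k=t_k/\ell_k$. Since $1/p_k=1+x_k+u_k$,
$$\frac1{2+u_k}\le p_k\le\frac1{u_k},\qquad x_k\le\sqrt{u_k},\qquad \frac{x_k}{p_k}=x_k+u_k.\tag{2}$$

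The point $x=0$, $y=\ell$ has cost zero, so the joint constraint has a Lagrange multiplier μ. The objective is strictly increasing in $x$, so $\mu>0$ and the constraint is active. The cost has zero derivative at $x_k=0$, so $x_k>0$. Its derivative in $y_k$ is then negative at $y_k=\ell_k$, so $y_k>\ell_k$. Stationarity gives
$$g_k:=\frac{\alpha_kx_kp_k}{2-x_k}=2\mu w_k\Big(1+\frac1{y_k}\Big),\qquad w_k=2y_k^2(y_k-\ell_k).\tag{3}$$
The second identity implies $(y_k-\ell_k)^2\le w_k/(2y_k)$. Summing the first identity, we obtain
$$\tfrac43\mu\le\sum_kg_k\le2\mu .\tag{4}$$
The multiplier μ is the additive accuracy to which the upper bound must control the distance.

Finally, define
$$\nu_k=\frac{g_k^2}{4\mu^2w_k}=w_k\Big(1+\frac1{y_k}\Big)^2.$$
Heavy blocks have $\nu_k\le3w_k$. By (3), every block satisfies
$$\nu_k\le2w_k+4(y_k-\ell_k),\qquad y_k-\ell_k\le w_k^{1/3}\le1.\tag{5}$$

## 4 Tests from weighted swaps

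Write $\Delta=\rho-\sigma$. Let $P_k$ project onto the coordinates in $B_k$, and put $m_k=\operatorname{tr}P_k\rho$. In this section the indices $k,l$ may also equal ∞. Set $\bar\alpha_k=\alpha_k$ for blocks and $\bar\alpha_\infty=1/n$.

A form $Q(\Delta)=\sum_{k,l}b_{kl}\|P_k\Delta P_l\|_2^2$ with $b_{kl}\ge0$ is *admissible* if
$$\sum_{k,l}b_{kl}^2\bar\alpha_k\bar\alpha_l\le n^2,\qquad b_{kl}\lambda_i\le n\quad\text{for all }i\in B_k\cup B_l.\tag{6}$$

**Lemma 4.1.** *For every admissible $Q$ and every $\eta>0$, there is a test on $O_\eta(n)$ copies that accepts σ, and rejects each ρ with $Q(\Delta)\ge\eta$, with probability at least $0.99$.*

*Proof.* Symmetrizing $b$ preserves $Q$ and (6). Put $a_k=\max_lb_{kl}$. Since $\bar\alpha_k\ge1/n$, condition (6) gives
$$a_k\le n^2,\qquad \sum_ka_k^2\bar\alpha_k\le n^3,\qquad a_k\lambda_i\le n\quad(i\in B_k).$$
Thus the weights $a_ka_l/n^2$ also satisfy (6). Add them to $b$, which only increases $Q$. The new weights are twice an admissible family, and $b_{kl}\le2\min(a_k,a_l)$. Writing $b_{ij}=b_{kl}$ for $i\in B_k$ and $j\in B_l$, we get
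$$b_{ih}b_{hj}\le4n^2b_{ij}\quad\text{for all indices }i,j,h.\tag{7}$$

Let $e_{ij}=|i\rangle\langle j|$ and consider the two-copy observable
$$K=\sum_{i,j}b_{ij}(e_{ij}-\sigma_{ji}I)\otimes(e_{ji}-\sigma_{ij}I).$$
Its mean is $Q=Q(\Delta)$. Let $U$ be its average over all pairs among $N$ copies. Put $X=(b_{ij}\Delta_{ij})$, $X^\circ=X-\operatorname{tr}(\rho X)I$, and
$$K^\circ=\sum_{i,j}b_{ij}(e_{ij}-\rho_{ji}I)\otimes(e_{ji}-\rho_{ij}I).$$
Then $K=QI+X^\circ\otimes I+I\otimes X^\circ+K^\circ$. Each cross term in the variance of $U$ contains a copy on which just one centered operator acts, so it vanishes.

The operator $\sum b_{ij}e_{ij}\otimes e_{ji}$ has the same component $K^\circ$, and its square is $\sum b_{ij}^2e_{ii}\otimes e_{jj}$. The same orthogonality bounds the second moment of $K^\circ$ by $n^2v$, where $v=n^{-2}\sum b_{kl}^2m_km_l$. Hence
$$\operatorname{Var}U\lesssim \frac{\operatorname{tr}\rho X^2}{N}+\frac{n^2v}{N^2}.$$

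Next, $\operatorname{tr}\sigma X^2=\sum\lambda_ib_{ij}^2|\Delta_{ij}|^2\le2nQ$. Let $Y_{ij}=\sqrt{b_{ij}}\,|\Delta_{ij}|$. By (7),
$$|\operatorname{tr}\Delta X^2|\le2n\operatorname{tr}Y^3\le2n\|Y\|_2^3=2nQ^{3/2}.$$
Therefore
$$\operatorname{Var}U\lesssim\frac nN\,(Q+Q^{3/2})+\frac{n^2}{N^2}\,v.\tag{8}$$

It remains to detect large $v$. Measure $\{P_k\}$ on two further batches of $N$ copies, obtaining frequencies $\hat m$ and $\hat m'$. Set
$$\hat v=n^{-2}\sum_{k,l}b_{kl}^2(\hat m_k+1/n)(\hat m_l'+1/n).$$
Under σ we have $v\le4$ and $\mathbb E\hat v\le16$. Under any ρ, Chebyshev's inequality gives $\mathbb P(\hat m_k+1/n<m_k/2)\le2n/N$. The terms of $v$ affected by such an event in either batch have expected sum at most $4nv/N$. By Markov's inequality, $\hat v\ge v/8$ with probability at least $1-8n/N$.

Reject if $\hat v>3200$ or if the outcome of $U$ exceeds $\eta/2$. The first rule detects $v>25600$ and has null error at most $1/200$. For smaller $v$, apply (8) and Chebyshev's inequality, with $N/n$ sufficiently large in terms of η. □

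## 5 The upper bound

The following statement implies Theorem 2.1(a).

**Proposition 5.1.** *There is a test on $O(n)$ copies that accepts σ, and rejects each ρ with $D(\rho,\sigma)>E_n-\mu/3$, with probability at least $2/3$.*

We will impose at most four *checks* on ρ, all determined by σ and $n$. The state σ passes each of them, and a violation can be detected with $O(n)$ copies and error $0.01$. It then suffices to show that a state passing all checks has $D(\rho,\sigma)\le E_n-\mu/3$.

### 5.1 Splitting the spectrum

Let $\delta\le1/4$ be a universal constant, fixed in Section 5.3. Let $H$ be the set of blocks with $p_k>\delta$, and let $S$ be the set of other blocks. Let $P_S$ project onto the blocks in $S$ together with the remainder. Write $\sigma_S,\rho_S,\Delta_S$ for the compressions to this subspace.

For $k\in S$ we have $u_k\ge9/4$ and $u_k\asymp1/p_k$. If $k\in S$ is heavy, then $t_k^2\ge20$, so $w_k\le1$ forces $\alpha_k\le\Lambda$. Light blocks satisfy $\alpha_k\le\Lambda$ by definition. Thus
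$$\Lambda w_k\le\alpha_kt_k^2\le2\Lambda w_k,\qquad \tfrac35\alpha_kp_k\le g_k\le\alpha_kp_k\qquad(k\in S).\tag{9}$$
The heavy blocks in $S$ therefore have total mass at most Λ. Their eigenvalues satisfy $n^2\lambda_j^3\le\alpha_k\ell_k^2\le\Lambda$ and $\lambda_j>1/n$. Light eigenvalues are at most $\min(\Lambda,1/n)$. It follows that
$$\operatorname{tr}\sigma_S\le2\Lambda,\qquad \|\sigma_S\|_\infty^2\le\Lambda/n.\tag{10}$$

Define the overlap $\Omega=\operatorname{tr}\sigma_S-\operatorname{tr}(\sigma_S-\rho_S)_+\ge0$. The checks will guarantee
$$\|\Delta-\Delta_S\|_1\le\frac\mu2,\qquad \Omega\ge2\sum_{k\in S}\alpha_kp_k-\frac\mu2.\tag{11}$$
These bounds prove the proposition. Indeed, they give
$$D(\rho,\sigma)\le\operatorname{tr}\sigma_S-2\sum_S\alpha_kp_k+\mu,$$
whereas $g_k\le\alpha_k\min(x_k,p_k)$ and (4) give
$$E_n=\operatorname{tr}\sigma_S-\sum_S\alpha_kp_k+\sum_H\alpha_kx_k\ \ge\ \operatorname{tr}\sigma_S-2\sum_S\alpha_kp_k+\tfrac43\mu .$$

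### 5.2 Rows outside $S$

The first bound in (11) is trivial if $H$ is empty. Otherwise, for $k\in H$ put
$$J_k=P_S+\sum_{l\in H,\ l\ge k}P_l,\qquad W_k=2\Lambda+2\sum_{l\in H,\ l\ge k}\alpha_l,\qquad h_k=(d_k^2\alpha_kW_k)^{1/3}.$$
Let $\Gamma=\sum_Hh_k$, and define
$$Q_H=\sum_{k\in H}\beta_k\|P_k\Delta J_k\|_2^2,\qquad \beta_k=\frac{nd_k}{h_k\sqrt\Gamma}.$$
We have $\sum\beta_k^2\alpha_kW_k=n^2$. By (10) and (B1), the weights $\bar\alpha_l$ within $J_k$ sum to at most $W_k$, and every eigenvalue within $J_k$ is at most $\sqrt{\alpha_kW_k}$. Thus $Q_H$ is admissible.

The matrix $\Delta-\Delta_S$ is the sum over $k\in H$ of $P_k\Delta J_k$ and $(J_k-P_k)\Delta P_k$. Both have rank at most $d_k$. By Cauchy–Schwarz,
$$\|\Delta-\Delta_S\|_1^2\le4\Big(\sum_H\sqrt{d_k}\,\|P_k\Delta J_k\|_2\Big)^2\le\frac{4\Gamma^{3/2}}{n}\,Q_H.\tag{12}$$

To estimate Γ, set $\gamma_k=n^{2/3}\alpha_k\ell_k^{-2/3}(\alpha_k+\Lambda)^{1/3}$. Since $\gamma_k\ge n^{2/3}\alpha_k^{4/3}\ell_k^{-2/3}$,
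$$n^{2/3}\alpha_k\ell_k^{-2/3}\alpha_l^{1/3}\le\gamma_k^{3/4}\gamma_l^{1/4}\,2^{-(l-k)/6}\qquad(l\ge k).$$
Using (B1), subadditivity of the cube root, and $\gamma_k^{3/4}\gamma_l^{1/4}\le\gamma_k+\gamma_l$, we obtain $\Gamma\lesssim\sum_H\gamma_k$.

On $H$ we have $u_k\le x_k^2/\delta$ and $g_k\ge\delta\alpha_kx_k/2$. Hence
$$\gamma_k^3=\frac{n^2\alpha_k^4u_k^2}{w_k}\lesssim_\delta\frac{n^2g_k^4}{w_k}=4n^2\mu^2g_k^2\nu_k .$$
Light blocks in $H$ have $w_k\le\ell_k^2/\delta^2$, so (5) gives $\sum_H\nu_k\lesssim_\delta1$. Hölder's inequality and (4) now give $\Gamma\lesssim_\delta(n\mu^2)^{2/3}$.

By (12), $\|\Delta-\Delta_S\|_1^2\lesssim_\delta\mu^2Q_H$. The first check requires $Q_H$ to be below a small constant depending on δ. Lemma 4.1 implements it, and the first bound in (11) follows.

### 5.3 The overlap on $S$

By (4) and (9), $\sum_S\alpha_kp_k\le4\mu$. If this sum is at most $\mu/4$, the second bound in (11) is trivial. Assume it is larger. Then $S$ is nonempty and $\Lambda\ge1/n$, so the weights $\bar\alpha_l$ within $P_S$ sum to at most $3\Lambda$. It suffices to prove $\Omega\ge8\mu$.

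Let $\rho_S=\sum_as_a|\xi_a\rangle\langle\xi_a|$ be a spectral decomposition. The Nussbaum–Szkoła inequality states that
$$2\Omega\ge\sum_{i,a}\min(\lambda_i,s_a)\,|\langle i|\xi_a\rangle|^2.\tag{13}$$
To see this, let $F$ project onto the positive part of $\sigma_S-\rho_S$. Then
$$\Omega=\sum_{i,a}\big(\lambda_i|\langle i|I-F|\xi_a\rangle|^2+s_a|\langle i|F|\xi_a\rangle|^2\big),$$
and $|z|^2+|z'|^2\ge|z+z'|^2/2$ gives (13).

**Selecting blocks.** If $n\Lambda\le1/\delta$, let $S_1=S$. Otherwise let $S_1$ consist of the blocks in $S$ that are heavy or have $y_k\le2\ell_k$. In the first situation there are at most $1/\delta$ light blocks. So (5) gives $\sum_{S_1}\nu_k\lesssim_\delta1$ in both situations.

On $S_2=S\setminus S_1$ we have $2\ell_k<y_k\le2$, and (3) gives $w_k\asymp y_k^3$. Together with (9), this yields
$$\frac{\alpha_k\ell_k}{t_k}\asymp\alpha_kp_k\asymp\mu y_k^2,\qquad \alpha_kt_k^2\asymp\Lambda y_k^3,\qquad \sum_{S_2}y_k^2\le4.\tag{14}$$
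The constants here do not depend on δ. Dividing the first two relations gives $y_k\asymp\mu t_k^3/(\Lambda\ell_k)$.

Partition $S_2$ according to the dyadic interval containing $t_k$. Within one class, $y_k$ is proportional to $2^k$ up to constant factors. The member with the largest label therefore carries a constant fraction of the class's sum $\sum\alpha_kp_k$. Let $S_2'$ consist of these members.

We conclude that, for a universal $c_0>0$ independent of δ, one of the choices $G=S_1$ or $G=S_2'$ satisfies
$$c_0\mu\le\sum_G\alpha_kp_k\le4\mu .$$
Put $L=32/c_0$ and require $\delta\le1/(2L)$.

**The linear check.** We require
$$\sum_Gp_km_k\ge\tfrac34c_0\mu.\tag{15}$$
The observable $\sum_Gp_kP_k$ has eigenvalues in $[0,4n\mu]$, because $\alpha_k\ge1/n$. Under σ, and under any state violating (15), its variance is at most $16n\mu^2$. The two means differ by at least $c_0\mu/4$. Hence $O(n)$ copies detect a violation.

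**The case $G=S_1$.** For $0<\kappa\le1/2$, $\lambda>0$ and $s\ge0$,
$$\min(\lambda,s)\ge\kappa s-\kappa^2(s-\lambda)^2/\lambda .$$
This is clear when $\kappa s\le\lambda$. Otherwise $s-\lambda\ge s/2$, and $\kappa s-\kappa^2s^2/(4\lambda)\le\lambda$.

Apply this inequality in (13), with $\kappa=Lp_k$ for $i\in B_k$ and $k\in G$. Since $\langle i|(\rho_S-\lambda_i)^2|i\rangle=\|\Delta_S|i\rangle\|^2$, (B1) and (15) give
$$2\Omega\ge24\mu-2L^2\mu Q_1,\qquad Q_1=\sum_G\frac{np_k^2}{\mu\ell_k}\|P_k\Delta P_S\|_2^2 .$$
By (9),
$$\sum_G\Big(\frac{np_k^2}{\mu\ell_k}\Big)^2\alpha_k\Lambda\asymp n^2\sum_G\frac{g_k^2}{\mu^2w_k}\lesssim_\delta n^2.$$
Also $\|\sigma_S\|_\infty\le\sqrt{\alpha_k\Lambda}$ by (10). Thus $Q_1$ is $O_\delta(1)$ times an admissible form. The check $Q_1<4/L^2$ gives $\Omega\ge8\mu$.

**The case $G=S_2'$.** Here $n\Lambda>1/\delta$. Define
$$\theta_k=\frac{t_k}{2Ln},\qquad N_k=\#\{a:s_a>\theta_k\},\qquad m_k^+=\sum_{a:\,s_a>\theta_k}s_a\|P_k\xi_a\|^2 .$$
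For $i\in B_k$, (2) and (B1) give $Lp_k\theta_k\le\lambda_i$. Hence $\min(\lambda_i,s)\ge Lp_ks$ whenever $s\le\theta_k$. By (13) and (15),
$$2\Omega\ge24\mu-L\sum_Gp_km_k^+.\tag{16}$$

All terms in the expansion $\|P_k\rho P_k\|_2^2=\sum_{a,a'}s_as_{a'}|\langle\xi_a|P_k|\xi_{a'}\rangle|^2$ are nonnegative. Keeping those with $a=a'$ gives $m_k^+\le\sqrt{N_k}\,\|P_k\rho P_k\|_2$. Cauchy–Schwarz then gives
$$\Big(\sum_Gp_km_k^+\Big)^2\le\Big(\sum_G\frac{ny_k}{\alpha_k}\|P_k\rho P_k\|_2^2\Big)\Big(\sum_G\frac{\alpha_kp_k^2}{ny_k}N_k\Big).\tag{17}$$
By (14), the coefficient of $N_k$ is of order $\mu^2t_k^2/(n\Lambda)=4L^2\mu^2n\theta_k^2/\Lambda$. Each dyadic interval contains at most one $t_k$ with $k\in G$, so
$$\sum_G\theta_k^2N_k=\sum_a\ \sum_{k\in G:\ \theta_k<s_a}\theta_k^2\lesssim\|\rho_S\|_2^2 .$$
The second factor in (17) is therefore $O(L^2\mu^2n\|\rho_S\|_2^2/\Lambda)$.

The last two checks are
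$$Q_2=\sum_G\frac{ny_k}{\alpha_k}\|P_k\Delta P_k\|_2^2<1,\qquad Q_3=\frac n\Lambda\|\Delta_S\|_2^2<\delta .$$
Both forms are constant multiples of admissible ones, by (14) and (10). To pass from Δ to ρ, we evaluate the same forms at σ. By (B3),
$$\sum_G\frac{ny_k}{\alpha_k}\|P_k\sigma P_k\|_2^2\le2\sum_Gn\max_{i\in B_k}\lambda_i\le4 .$$
Also by (B3), the remainder and the sets $B_k\setminus I_k$ contribute at most $2/n^2$ to $\|\sigma_S\|_2^2$. Equation (9) gives $\sum_S\alpha_k\ell_k^2\lesssim\delta^2\Lambda$. Hence Cauchy–Schwarz yields
$$\frac n\Lambda\|\sigma_S\|_2^2\le\frac1\Lambda\sum_S\alpha_k\ell_k+\frac2{n\Lambda}\lesssim\delta .$$

Now (17) gives $\sum_Gp_km_k^+\lesssim L\mu\sqrt\delta$, with a constant independent of δ. Fix δ small enough that (16) gives $\Omega\ge8\mu$. The thresholds and copy counts of the checks are chosen after δ, so they are universal too. This proves Proposition 5.1. □

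## 6 Phase mixtures and random Gram matrices

The lower bound rests on two lemmas. The first hides a single state whose coherences are small in a fourth-power sense. For a state with diagonal $(\lambda_i)$, put
$$\mathcal K(\rho)=\sum_{i\ne j}\frac{|\rho_{ij}|^4}{\lambda_i\lambda_j}.$$
Rows with $\lambda_i=0$ vanish and are omitted from such sums. For any state ρ, let $\mathcal T_N(\rho)$ be the mean of $(U\rho U^*)^{\otimes N}$, where $U$ is diagonal with independent uniform phases. Since $U$ fixes σ, every state $U\rho U^*$ is at distance exactly $D(\rho,\sigma)$ from σ.

**Lemma 6.1.** *If ρ has diagonal $(\lambda_i)$ and $N^2\mathcal K(\rho)\le1/100$, then $D(\mathcal T_N(\rho),\sigma^{\otimes N})\le1/10$.*

*Proof.* Work on the support of σ, and put $\Sigma=\sigma^{\otimes N}$. Let $C$ have zero diagonal and entries $C_{ij}=|\rho_{ij}|^2/\sqrt{\lambda_i\lambda_j}$. For two independent conjugates $\rho',\rho''$ of ρ,
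$$0\le\operatorname{tr}(\rho'\sigma^{-1/2}\rho''\sigma^{-1/2})=1+z^*Cz,$$
where $z$ has independent uniform phases. Hölder's inequality gives
$$\|\mathcal T_N(\rho)-\Sigma\|_1^2\le\|\Sigma^{-1/4}(\mathcal T_N(\rho)-\Sigma)\Sigma^{-1/4}\|_2^2=\mathbb E(1+z^*Cz)^N-1\le\mathbb Ee^{Nz^*Cz}-1 .$$

Realize $z$ as the phase vector of a standard complex Gaussian vector ζ. Then $\mathbb E[\zeta^*C\zeta\mid z]=(\pi/4)z^*Cz$. Set $C'=4NC/\pi$, so that $\operatorname{tr}C'=0$ and $\|C'\|_2^2\le1/50$. By Jensen's inequality,
$$\mathbb Ee^{Nz^*Cz}\le\det(I-C')^{-1}\le e^{\|C'\|_2^2}\le1+\tfrac1{25}.\qquad\square$$

The second lemma produces such states. It replaces part of the diagonal by a Gram matrix, and it shows that almost all of the replaced mass becomes trace distance.

**Lemma 6.2.** *Let $V=(V_{ia})$ be a nonnegative matrix with row sums $v_i\le\lambda_i$ and column sums $s_a>0$. Suppose that $\tau_i:=\sum_aV_{ia}/s_a\le1$ for all $i$. Then some state ρ with diagonal $(\lambda_i)$ satisfies*
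$$D(\rho,\sigma)\ge\sum_iv_i(1-12\tau_i),\qquad \mathcal K(\rho)\le6\sum_{i\ne j}\frac{(VV^{\mathsf T})_{ij}^2}{\lambda_i\lambda_j}.$$
*Moreover $\sigma-\rho\preceq\operatorname{diag}(v)$, and row $i$ of $\sigma-\rho$ vanishes whenever $v_i=0$.*

*Proof.* Let $\psi_a$ have entries $\sqrt{V_{ia}}\,z_{ia}$, with independent uniform phases $z_{ia}$. Set
$$\rho=\sigma-\operatorname{diag}(v)+\sum_a\psi_a\psi_a^* .$$
This state has the required diagonal and the last two properties. For $i\ne j$, the entry $\rho_{ij}$ is a sum of terms with independent uniform phases. Hence $\mathbb E|\rho_{ij}|^4\le2(VV^{\mathsf T})_{ij}^2$.

For the distance we use an argument similar to random-coding bounds such as [HN03]. Let $\Pi_a=\psi_a\psi_a^*/s_a$, a rank-one projector, and let $T=\sum_a\Pi_a$. Then $T_{ii}=\tau_i$. The operator $F=\min(I,2T)$ satisfies $F\preceq2T$ and $I-F\preceq(I-T)^2$. From $\operatorname{tr}F(\rho-\sigma)\le D(\rho,\sigma)\le\sum_iv_i$ we get
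$$0\le\sum_iv_i-D(\rho,\sigma)\le2\sum_iv_i\tau_i+\sum_a\|(I-T)\psi_a\|^2 .$$

Now $(I-T)\psi_a=-(T-\Pi_a)\psi_a$, and the two factors on the right are independent. The matrices $\mathbb E\Pi_b$ are diagonal and $\Pi_b^2=\Pi_b$. Therefore $\mathbb E[(T-\Pi_a)^2]_{ii}\le\tau_i+\tau_i^2\le2\tau_i$, and the last sum has mean at most $2\sum_iv_i\tau_i$.

By Markov's inequality, each of the two claimed bounds holds with probability at least $2/3$. Some choice of phases satisfies both. □

## 7 A hard state from the optimizer

Fix a large universal constant $A$. In Sections 7.1 and 7.2, implied constants do not depend on $A$.

### 7.1 The columns

Call a heavy block *coupled* if $\alpha_k\le\Lambda/A^2$, and *isolated* otherwise. For an isolated block put $r_k=\lfloor d_kp_k/48\rfloor$, and call the block *small* if $r_k=0$. For all heavy blocks put $f_k=\min(1,2x_k)$.

If $\Lambda<A^2/n$, let $Z$ be the set of all light indices. There are then no coupled blocks, and only columns of type 1 below are used.

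If $\Lambda\ge A^2/n$, let $Z=B_k\setminus I_k$ for the first light block. Regroup the other light indices as follows. For a light block $k$ with successor $k'$, put $C_k=I_k\cup(B_{k'}\setminus I_{k'})$. For the last light block put $C_k=I_k\cup B_\infty$. Then
$$\sigma(C_k)\le2\alpha_k,\qquad \lambda_i\le\ell_k/n\quad(i\in C_k).$$
Light blocks and coupled blocks have $\alpha_k\le\Lambda$, and so
$$\Lambda w_k\le\alpha_kt_k^2\le2\Lambda w_k.\tag{18}$$

The *pool* is the union of the sets $C_k$ with $t_k\le A$. By (18), its mass $\Lambda'$ is at least $\Lambda-1/n-4\Lambda/A^2\ge\Lambda/2$. We say that a column *draws* π if its entry at each pool index $j$ is $\pi\lambda_j/\Lambda'$.

Form $V$ from the following columns, with all unspecified entries zero.

1. For each isolated block that is not small, take $r_k$ columns with entries $f_k\lambda_i/r_k$ on $B_k$.
2. For each index $i$ of a coupled block $B_k$, take one column with entry $f_k\lambda_i$ at $i$, drawing $24f_k\lambda_i/p_k$.
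3. For each light block with $t_k>A$, take $r_k=\lceil n\alpha_k/y_k\rceil$ columns with entries $\lambda_i/r_k$ on $C_k$, each drawing $48t_k/n$.
4. Take $\lceil n\Lambda/A^2\rceil$ columns supported on the pool, drawing equal shares of what remains of $\Lambda'$.

We verify that something remains for type 4. For a coupled block, (18) and (2) give
$$\alpha_ku_k\le\frac{\sqrt{2\Lambda\alpha_k}}{\ell_k}\lesssim\frac{\Lambda}{A\ell_k},\qquad \alpha_kx_k\le\sqrt{\alpha_k\cdot\alpha_ku_k}\lesssim\frac{\Lambda}{A\sqrt{\ell_k}}.$$
By (2), a column of type 2 draws at most $48\lambda_i(x_k+u_k)$. These columns therefore draw $O(\Lambda/A)$ in total. By (B1), there are $O(n\Lambda/A^2)$ of them.

For type 3, the bound $n\alpha_k\ge1$, (18), and the constraint in (1) give
$$\sum r_kt_k^2\le n\sum\alpha_kt_k^2(1+1/y_k)\le2n\Lambda.\tag{19}$$
Since $t_k>A$, these columns also draw $O(\Lambda/A)$ and number $O(n\Lambda/A^2)$. So for large $A$ the matrix $V$ is well defined, and $O(n\Lambda/A^2)$ columns meet the pool.

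### 7.2 The distance

The row sums are $f_k\lambda_i$ on heavy blocks that are not small, and $\lambda_i$ on the sets $C_k$. They vanish on $Z$ and on small blocks. We claim that
$$\tau_i\le p_k/24\tag{20}$$
for $i$ in a heavy block $B_k$ or in a set $C_k$.

- In an isolated block, $\tau_i=r_k\lambda_i/\alpha_k\le2r_k/d_k\le p_k/24$.
- In a coupled block, (20) follows from the amount drawn by the column of $i$.
- In a set $C_k$ outside the pool, $\tau_i\le n\lambda_i/(48t_k)\le1/(48u_k)$. Here $u_k>A\ge2$, so (2) gives (20).
- In the pool, each column contributes at most $\lambda_i/\Lambda'$ to $\tau_i$, so $\tau_i\lesssim\ell_k/A^2$. Meanwhile (2) and $t_k\le A$ give $p_k\ge\ell_k/(2A)$. Thus (20) holds for large $A$.

Fix $A$ accordingly, and let $\rho_0$ be the state from Lemma 6.2. In the distance bound of that lemma, a heavy block that is not small contributes at least $\alpha_kf_k(1+x_k)/2\ge\alpha_kx_k$. A set $C_k$ contributes at least $\sigma(C_k)-\alpha_kp_k$. Since
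$$E_n=\sum_{\rm heavy}\alpha_kx_k+\Lambda-\sum_{\rm light}\alpha_kp_k,$$
we obtain, for either definition of $Z$,
$$D(\rho_0,\sigma)\ge E_n-\sigma(Z)-\sum_{\rm small}\alpha_kx_k,\qquad \sigma(Z)\le A^2/n.\tag{21}$$

### 7.3 The fourth-power cost

From here on, implied constants may depend on the fixed number $A$. We show that
$$n^2\mathcal K(\rho_0)\lesssim1.\tag{22}$$
Four kinds of pairs contribute to $n^2\sum_{i\ne j}(VV^{\mathsf T})_{ij}^2/(\lambda_i\lambda_j)$.

*Pairs inside an isolated block* contribute at most $(nf_k^2\alpha_k/r_k)^2\lesssim t_k^2\le(1+A^2)w_k$ if the block is not small, and nothing otherwise.

*Pairs inside a set $C_k$ outside the pool* contribute at most $(n\sigma(C_k)/r_k)^2\le4y_k^2$. These terms have bounded sum, since $y_k^2\le2\ell_k^2+2(y_k-\ell_k)^2$.

*Pairs with exactly one index in the pool* contribute $O(\alpha_kt_k^2/\Lambda)=O(w_k)$ for the block $k$ of the other index $i$. Indeed, in types 2 and 3 alike, $(VV^{\mathsf T})_{ij}\lesssim\lambda_i\lambda_jt_k/(n\Lambda)$.

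*Pairs inside the pool* contribute at most $(n\sum_a\pi_a^2/\Lambda')^2$, where column $a$ draws $\pi_a$. In the sum $n\sum_a\pi_a^2/\Lambda$, type 4 contributes at most $A^2$, and type 3 contributes $O(1)$ by (19). Type 2 contributes at most a constant times
$$\sum_{\rm coupled}\frac{\alpha_k\ell_k}{\Lambda}\,(u_k^2+x_k^2).$$
The terms with $u_k^2$ sum to $O(1)$ by (18). They also dominate the terms with $x_k^2$ when $x_k\ge1/2$.

For $x_k<1/2$ we use optimality. Relations (3) and (18) give $\alpha_kx_k\asymp\mu\alpha_k\ell_k^2x_k^4/\Lambda$. Hence
$$q_k:=\ell_kx_k^2\asymp(\Lambda/\mu)^{2/3}\ell_k^{-1/3},$$
which is a geometric sequence up to constant factors. Since $\alpha_k\le\Lambda$ and $\alpha_kq_k^2\le2\Lambda$,
$$\sum_k\frac{\alpha_kq_k}{\Lambda}\le\sum_k\min(q_k,2/q_k)\lesssim1 .$$
This proves (22).

## 8 From the hard state to the copy lower bound

Two corrections recover the distance missing from (21). Neither is visible to a small constant multiple of $n$ copies. We may assume that $n$ exceeds a universal constant, since otherwise $N^*\ge1$ proves Theorem 2.1(b).

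### 8.1 Small blocks

If there is no small block, put $\rho_2=\rho_1=\rho_0$ and continue with Section 8.2. Suppose there is one.

Isolated blocks satisfy $t_k\lesssim1$. Hence $u_k\lesssim1/\ell_k$ and $p_k\gtrsim1$, and small blocks have $d_k\lesssim1$. Summing geometric series gives
$$\sum_{\rm small}\alpha_k\lesssim\lambda_1,\qquad \sum_{\rm small}\alpha_kx_k\lesssim\sqrt{\lambda_1/n}.\tag{23}$$
The existence of a small block also gives $\Lambda\lesssim\lambda_1$ and $\lambda_1>1/n$.

For $i$ in a heavy block $B_k$, the bound $w_k\le1$ implies $x_k^4\le(1+\Lambda/\lambda_i)/(n\lambda_i)^2$. Thus $v_i^4\le16\lambda_i(\lambda_i+\Lambda)/n^2$. For light $i$ we have $v_i\le1/n$. Consequently
$$\max_iv_i\lesssim\sqrt{\lambda_1/n}.\tag{24}$$

Let $A'$ be a sufficiently large universal constant. If $\lambda_1<A'/n$, add the small blocks to $Z$ and put $\rho_2=\rho_1=\rho_0$. By (23), $Z$ still has mass $O(1/n)$.

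If $\lambda_1\ge A'/n$, let $\rho_1$ be $\rho_0$ with the off-diagonal entries in its first two rows and columns erased. This is a state with the same diagonal and no larger $\mathcal K$. By eigenvalue interlacing and $\sigma-\rho_0\preceq\operatorname{diag}(v)$, its distance from σ is smaller by at most $2\max_iv_i$. Remove the index 2 from $Z$ if it is there, which lowers $\sigma(Z)$ by at most $1/n$. Now set
$$\varphi=\frac12\sqrt{\frac{A'}{n\lambda_1}}\le\frac12,\qquad M=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}\oplus I,\qquad \rho_2=M\rho_1M .$$

The matrix $\rho_2$ is a state, and it differs from $\rho_1$ only in the leading $2\times2$ block. That block keeps its trace and acquires the off-diagonal entry $(\lambda_1+\lambda_2)\sin\varphi\cos\varphi$. The distance from σ therefore grows by at least $\frac14\sqrt{A'\lambda_1/n}$. For large $A'$, (23) and (24) show that this gain covers the small blocks and both losses above.

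Applying $M$ to a purification of $\rho_1$ gives a purification of $\rho_2$. The inner product of the two is $\operatorname{tr}M\rho_1\ge1-\lambda_1\varphi^2=1-A'/(4n)$. Hence $D(\rho_1^{\otimes N},\rho_2^{\otimes N})\lesssim\sqrt{N/n}$.

### 8.2 The omitted mass

In every case we now have
$$D(\rho_2,\sigma)\ge E_n-\sigma(Z),\qquad \sigma(Z)\lesssim1/n,$$
and the rows of $\sigma-\rho_2$ indexed by $Z$ vanish. For large $n$, the complement of $Z$ is nonempty. The matrix $\sigma-\rho_2$ has trace zero on that complement, so it has a unit eigenvector ξ there with nonpositive eigenvalue. Put
$$\rho_3=\rho_2-\sum_{i\in Z}\lambda_i|i\rangle\langle i|+\sigma(Z)\,|\xi\rangle\langle\xi| .$$
This is a state with $D(\rho_3,\rho_2)\le\sigma(Z)$ and
$$D(\rho_3,\sigma)=D(\rho_2,\sigma)+\sigma(Z)\ge E_n .$$

### 8.3 Completion

Suppose that $E_n>\varepsilon$. Every diagonal conjugate of $\rho_3$ is then farther than ε from σ. A valid $N$-copy test would force $D(\mathcal T_N(\rho_3),\sigma^{\otimes N})\ge1/3$.

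If $N\le cn$ for a small universal $c$, then (22) allows us to apply Lemma 6.1 to $\rho_1$. Averaging over phases does not increase trace distance, so
$$D(\mathcal T_N(\rho_3),\sigma^{\otimes N})\le N\sigma(Z)+D(\rho_2^{\otimes N},\rho_1^{\otimes N})+\frac1{10}\le O(\sqrt c)+\frac1{10}<\frac13 .$$
This proves Theorem 2.1(b). □

## 9 Computation and the coarse radius

The value of the program has a closed form up to constant factors:
$$E_n\asymp\Lambda+\frac1{\sqrt n}\Big(\sum_{\rm heavy}(d_k\alpha_k)^{2/3}\Big)^{3/4}.\tag{25}$$

For the upper bound, the light indices contribute at most Λ. A heavy block with $\alpha_k\le\Lambda$ has $\alpha_k\ell_k^2x_k^4\le2\Lambda$, so $\alpha_kx_k\le2\Lambda/\sqrt{\ell_k}$. The other heavy blocks satisfy $\sum\ell_k^2x_k^4\le2$. Hölder's inequality and $\alpha_k^2/\ell_k\asymp d_k\alpha_k/n$ bound their contribution by the second term.

For the lower bound, take $y=\ell$ and let $x_k$ be a small constant on the light blocks. On the heavy blocks, use the extremizer of Hölder's inequality, scaled so that $\sum\ell_k^2x_k^4$ is a small constant.

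Formula (25) gives $E_n\lesssim d/n+\sqrt{d/n}$, and hence $R\lesssim d/\varepsilon^2$. It cannot replace (1) in Theorem 2.1, because its constants act on the radius.

**Corollary 9.1.** *Given rational $\lambda_1,\dots,\lambda_d$ and a rational $0<\varepsilon<1-\lambda_d$, one can compute $N^*(\sigma,\varepsilon)$ within universal constant factors in time polynomial in the input length.*

*Proof.* Only $n\le R\lesssim d/\varepsilon^2$ will be used, so the data of (1) have polynomial bit length. The feasible set is convex and has a rational separation oracle. It lies in a unit box with corner $(0,\ell)$ and contains a box of side $2^{-\mathrm{poly}}$ at that corner. The ellipsoid method [GLS88] therefore approximates $E_n$ to any accuracy $2^{-\mathrm{poly}}$ in polynomial time.

The small box shows that $\sum\alpha_kx_k\ge2^{-\mathrm{poly}}$ at the optimizer. Feasibility gives $u_k\le\sqrt{2n}/\ell_k$, so $p_k\ge2^{-\mathrm{poly}}$. By (4), $\mu\ge2^{-\mathrm{poly}}$. We can thus compute a number $\tilde E_n\in[E_n-\mu/3,\,E_n]$.

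Double $n$ until $\tilde E_n\le\varepsilon$. Proposition 5.1 gives $N^*\lesssim n$. If $n>1$, then $E_{n/2}>\varepsilon$, and Theorem 2.1(b) gives $N^*\gtrsim n$. □

The corollary computes the number of copies. It makes no claim about the circuit size of the measurement.

## A The three instances

### A.1 A depolarized pure state

Let σ have one eigenvalue $1-\alpha$ and $m$ eigenvalues $\alpha/m$, with $\alpha\le1/4$. For $n\ge2$ the large eigenvalue forms a block. Feasibility forces $x_0\lesssim n^{-1/2}$, and a small multiple of $n^{-1/2}$ costs at most $1/2$. Thus
$$n^{-1/2}\lesssim E_n\le\alpha+O(n^{-1/2}).$$
This gives the order $\alpha^{-2}$ at radius $2\alpha$, and the lower bound $\alpha^{-2}$ at the smaller radii.

For $1/\alpha\le n\le m/\alpha$, the tail is one light block, with $\ell\asymp n\alpha/m$ and $w=t^2/2$. Feasibility forces $t\le\sqrt2$. A small constant $t$ with $y=\ell+1/2$ costs at most $1/2$. By (2),
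$$\frac{c}{\sqrt n}-\frac{Cn\alpha^2}{m}\le E_n-\alpha\le\frac{C}{\sqrt n}-\frac{cn\alpha^2}{m}.\tag{26}$$
For $n>m/\alpha$, (25) gives $E_n\lesssim\sqrt{(1+m\alpha)/n}$. These estimates give the order $\alpha^{-2}+m/\alpha$ at radius $\alpha/2$.

Now take the radius α. If $m\alpha$ exceeds a large constant, both sides of (26) change sign at $n\asymp m^{2/3}\alpha^{-4/3}$, well inside the stated range. If $m\alpha$ is bounded, the bound for $n>m/\alpha$ gives $N^*\lesssim\alpha^{-2}$. In both cases $N^*\asymp\alpha^{-2}+m^{2/3}\alpha^{-4/3}$.

### A.2 A Zipf spectrum

Let $\lambda_i=1/(ih)$, where $h=\sum_{i\le d}1/i$, and fix $\varepsilon\in(0,1)$. Consider $n=\kappa d^{1-\varepsilon}h^{3/2}$, with κ in a fixed compact subset of $(0,\infty)$ and $d$ large. Then $\Lambda\ge\varepsilon/2$. Every block has mass $O(1/h)$, and every block except possibly the last has mass of order $1/h$.

For $\ell_k>\sqrt h$, feasibility gives $x_k^2\lesssim\sqrt h/\ell_k$. These blocks contribute $O(1/h)$ in total.

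For $\ell_k\le\sqrt h$, take $y_k=\ell_k$ and $u_k=c_\varepsilon(\sqrt h/\ell_k)^{1/4}$. Then $w_k\lesssim_\varepsilon c_\varepsilon^2(\ell_k/\sqrt h)^{3/2}$, so this choice is feasible for small $c_\varepsilon$. By (2), it falls short of the mass of these blocks by $O_\varepsilon(1/h)$.

Thus $E_n$ is within $O_\varepsilon(1/h)$ of the mass of the indices $i\ge n/h^{3/2}$. That is,
$$E_n=\varepsilon-\frac{\log\kappa+O_\varepsilon(1)}{h}.$$
Applying Theorem 2.1 with small and large κ gives $N^*\asymp_\varepsilon d^{1-\varepsilon}\log^{3/2}d$.

### A.3 Coherence between scales

Let β be sufficiently small and let $m\ge1/\beta$. Let σ have one eigenvalue $1/2-\beta$, then $m$ eigenvalues $\beta/m$, and a flat tail of mass $1/2$ with eigenvalues at most $\beta^{5/2}/m$. Take $\varepsilon=(1+\beta)/2$ and $n=\kappa m\beta^{-3/2}$. The middle block has $\ell\asymp\kappa\beta^{-1/2}$.

For a small constant κ, the tail is light and the middle block has $w\asymp\kappa^2u^2$. It is feasible to take $x=3/4$ on the middle block and $1-x=O(\kappa\beta)$ on the tail, with $y=\ell+1/2$ on both. Hence $E_n>\varepsilon$.

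For a large constant κ, the middle block has $w\gtrsim\kappa^2u^2$. The first two blocks then contribute $O(\beta/\sqrt\kappa)$, so $E_n\le\varepsilon$. Therefore $N^*\asymp m\beta^{-3/2}$.

Suppose instead that a far state ρ commutes with σ. Then $\operatorname{tr}(\sigma-\rho)_+$ splits over the three eigenspaces, and the tail contributes at most $1/2$. One of the other two contributes more than $\beta/4$.

Counting detects a change of $\beta/8$ in either of their masses with $O(\beta^{-2})$ copies. If there is no such change, the normalized middle block of ρ is more than $1/8$ from $I/m$. Projecting $O(m/\beta)$ copies then yields enough copies of that block for the $O(m)$-copy mixedness test of [OWr15]. Since $m\ge1/\beta$, the total is $O(m/\beta)$.

## References

[BOW19] Costin Bădescu, Ryan O'Donnell, and John Wright. Quantum state certification. In *STOC*, 2019.

[Can24] Clément L. Canonne. Open problem: Tight characterization of instance-optimal identity testing. In *COLT*, PMLR 247:5312–5316, 2024.

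[CHLL22] Sitan Chen, Brice Huang, Jerry Li, and Allen Liu. Tight bounds for quantum state certification with incoherent measurements. In *FOCS*, 2022. arXiv:2204.07155.

[CHW07] Andrew Childs, Aram Harrow, and Paweł Wocjan. Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem. In *STACS*, 2007.

[CLO22] Sitan Chen, Jerry Li, and Ryan O'Donnell. Toward instance-optimal state certification with incoherent measurements. In *COLT*, 2022. arXiv:2102.13098.

[Dew26] Pahan Dewasurendra. Closing the harmonic gap: Exact identity testing for Zipfian distributions. Preprint, 2026.

[GLS88] Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HN03] Masahito Hayashi and Hiroshi Nagaoka. General formulas for capacity of classical-quantum channels. *IEEE Transactions on Information Theory*, 49(7):1753–1768, 2003.

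[NS09] Michael Nussbaum and Arleta Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *The Annals of Statistics*, 37(2):1040–1057, 2009.

[OWa25] Ryan O'Donnell and Chirag Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010, 2025.

[OWr15] Ryan O'Donnell and John Wright. Quantum spectrum testing. In *STOC*, 2015.

[TKR+10] Kristan Temme, Michael Kastoryano, Mary Beth Ruskai, Michael Wolf, and Frank Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. *Journal of Mathematical Physics*, 51:122201, 2010.

[VV17] Gregory Valiant and Paul Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46(1):429–455, 2017.

[Zha26] Xiaochuan Zhang. Tilt and hide: Instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.

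[Zhe] Zhijie Zheng. An exact-radius convex characterization of discrete identity testing. Preprint.
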